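# Mann and Inertial Iterations in Hilbert Spaces that Converge Strongly from No Starting Point outside the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a nonempty closed convex subset of a real Hilbert space whose affine hull has infinite algebraic codimension. Fix an upper bound for the step sizes, and an upper bound less than one for the inertial parameters. We construct a convex function with Lipschitz gradient and set of minimizers $F$ for which the gradient flow, the gradient method, the proximal point method and their inertial versions converge weakly but not strongly from **every** point outside $F$. Here the step sizes are nonsummable and the inertial methods start at rest. The same failure follows for the Mann iteration of a firmly nonexpansive mapping, and the condition on $F$ is necessary. We also decide when the failure can be uniform. For each $\varepsilon>0$, a densely defined lower semicontinuous convex function on $\ell^2$ has a subgradient flow that carries every point weakly to the unique minimizer while keeping at least the fraction $1-\varepsilon$ of its initial error. For Mann iterations of nonexpansive self-mappings of $\ell^2$ with a constant coefficient $\lambda\in(0,1)$, a fixed fraction of every initial error can persist if and only if $\lambda>1/2$.

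2020 *Mathematics Subject Classification.* 47H09, 47J26, 90C25.

*Keywords and phrases.* Mann iteration; inertial parameter; weak relatively nonexpansive mapping; gradient flow; failure of strong convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with closed unit ball $B$. For a nonempty closed convex set $C$, we write $d_C$ for the distance to $C$ and $P_C$ for the metric projection onto $C$.

**Definition 1.1.** A mapping $G:H\to H$ is

(a) *nonexpansive* if $\|Gx-Gy\|\le\|x-y\|$ for all $x,y$;

(b) *firmly nonexpansive* if $\|Gx-Gy\|^2\le\langle Gx-Gy,x-y\rangle$ for all $x,y$;

(c) *weak relatively nonexpansive* if $Fix(G)\neq\emptyset$, if $\|Gx-p\|\le\|x-p\|$ for all $x\in H$ and $p\in Fix(G)$, and if $x_n\to x$ and $x_n-Gx_n\to0$ together imply $Gx=x$.

Class (c) is the class of Bregman weak relatively nonexpansive mappings for $h=\frac12\|\cdot\|^2$. For mappings with a fixed point, (b) implies (a) and (a) implies (c).

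**Definition 1.2.** A nonempty closed convex set $F\subset H$ is *thin* if the linear span of $F-F$ has infinite codimension in $H$. No closure is taken.

**Example 1.3.** If $\dim H=\infty$, every nonempty compact convex set is thin, and in particular every singleton. The order interval $\{0\le u\le1\}$ is thin in $L^2(0,1)$, although its span $L^\infty(0,1)$ is dense.

The Mann iteration is

$$x_{n+1}=(1-t_n)x_n+t_nGx_n,\qquad t_n\in[0,1].\tag{1}$$

It converges weakly when $G$ is nonexpansive, has a fixed point, and $\sum t_n(1-t_n)=\infty$ [18]. Strong convergence is commonly secured in one of two ways. One is to assume that $Fix(G)$ has interior points, as in Moreau [17] and, for Bregman weak relatively nonexpansive mappings, in Zegeye and Shahzad [21]. The other is to add a projection step, as in Takahashi, Takeuchi and Kubota [20].

Ekuma-Okereke, Okoro and Abhulimen [11] object that the interior condition is too restrictive, and they take the second way. For one mapping in a Hilbert space, their first algorithm reads

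$$\begin{cases}z_n=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n=bx_n+(1-b)Gz_n,\\ D_{n+1}=\{u\in D_n:\|y_n-u\|^2\le b\|x_n-u\|^2+(1-b)\|z_n-u\|^2\},\\ x_{n+1}=P_{D_{n+1}}x_0.\end{cases}$$

Without the projection, it becomes the much cheaper recursion

$$x_{n+1}=bx_n+(1-b)G\big(x_n+\alpha_n(x_n-x_{n-1})\big).\tag{2}$$

How much strong convergence is left when both the interior condition and the projection are given up?

Some orbits are known to be lost. Genel and Lindenstrauss [13] showed this for (1), Baillon [2] for subgradient flows, Güler [15] for the proximal point method, and Hundal [16] for alternating projections; see also [4]. Recent examples cover Cesàro means [5], the Douglas–Rachford algorithm for two sets [10], and FISTA [12].

**Remark.** These results exhibit specially chosen starting points. They leave open the possibility that a typical starting point, or at least a well chosen one, still gives strong convergence. To our knowledge, no earlier example excludes this.

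Our aim is to show that no strong convergence need be left at all. We prove the following.

1. For every thin $F$, and for prescribed bounds on the steps and on the inertia (the latter below one), one smooth convex function with minimizer set $F$ defeats a large class of methods from every point outside $F$ (Theorem 3.1). The class includes (1) and (2) started at rest (Corollary 3.2). For sets that are not thin, no such example exists (Corollary 3.3).
2. The subgradient flow of a densely defined convex function on $\ell^2$ can keep almost all of the error of every starting point (Theorem 3.4).
3. For (1) with a nonexpansive mapping and a constant coefficient, the threshold for such uniform failure is exactly $1/2$ (Theorem 3.5).

Two ingredients are classical. Many small projections can turn a vector through a right angle with little loss of length [13, 2, 16]. Rapidly decreasing weights make a convex function act in successive phases [2]; see [6] for related constructions from nested convex sets. The new point is to turn the *distance to a cylinder over $F$*, rather than a particular vector, and to make each cut stop slightly short of $F$. Any point moved by a cut then keeps a definite distance from $F$, and sufficiently late stages preserve most of that distance.

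## 2. Preliminaries

We use standard facts from [3], in particular the following two. A nonexpansive gradient of a convex function is firmly nonexpansive (Baillon–Haddad). If $\lim\|x_n-p\|$ exists for all $p\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$ (Opial); the same holds for curves. We also use the inequality $d_F(P_Cx)\le d_F(x)$ for $F\subset C$.

**Definition 2.1.** Let $0\le\beta<1$ and $\Lambda\ge1$. A sequence $\{x_n\}$ is *$(\beta,\Lambda)$-admissible* for a differentiable function $f$ if $x_{-1}=x_0$ and

$$x_{n+1}=x_n+\beta_n(x_n-x_{n-1})-\mu_n\nabla f(y_n),\qquad n\ge0,\tag{3}$$

where $0\le\beta_n\le\beta$, $\ 0\le\mu_n\le\Lambda$, $\ \sum\mu_n=\infty$, and

$$\|y_n-x_n\|\le\Lambda\big(\|x_n-x_{n-1}\|+\|\nabla f(y_n)\|\big).$$

The choice $y_n=x_n$ gives the gradient and heavy ball methods. The choice $y_n=x_n+\beta_n(x_n-x_{n-1})$ gives the extrapolated gradient method. The choice $y_n=x_{n+1}$ gives the proximal point method, with or without inertia. The parameters may depend on the iterates in any way.

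**Lemma 2.2.** *Let $F$ be thin with $0\in F$, and let $\delta_k\in(0,1)$ for $k\ge1$. There is an orthonormal sequence $\{e_k\}$ such that the orthogonal projection $\Pi_k$ onto $V_k=\{e_k,e_{k+1},\dots\}^\perp$ satisfies*

$$\|p-\Pi_kp\|\le\delta_k(1+\|\Pi_kp\|),\qquad p\in F.\tag{4}$$

*Moreover, there are $r_k\in V_k$ with $\|r_k\|\le\delta_k$ and $\langle p,e_k+r_k\rangle\ge-\delta_k$ for all $p\in F$.*

*Proof.* The set $S=(F\cap B)-(F\cap B)$ is convex, symmetric and weakly compact. Let $E$ be a finite-dimensional subspace and let $t>0$. The closed convex set $S+E$ lies in a proper linear subspace, so it omits a point of norm at most $t$. Separation gives a unit vector $e\perp E$ with $|\langle e,\cdot\rangle|\le t$ on $S$. By convexity, $|\langle e,p\rangle|\le t(1+\|p\|)$ for all $p\in F$.

Choose the $e_j$ successively in this way, with numbers $t_j$ such that $(\sum_{j\ge k}t_j^2)^{1/2}\le\delta_k/2$ for all $k$. Then

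$$\|p-\Pi_kp\|\le\tfrac12\delta_k\big(1+\|\Pi_kp\|+\|p-\Pi_kp\|\big),$$

which gives (4). Consequently, for each $p\in F$,

$$\max_{r\in V_k\cap\delta_kB}\langle p,e_k+r\rangle=\langle p,e_k\rangle+\delta_k\|\Pi_kp\|\ge-\delta_k.$$

The pairing is affine and weakly continuous in each variable, and $V_k\cap\delta_kB$ is convex and weakly compact. The minimax theorem [19] therefore gives one $r_k$ that serves for all $p\in F$. □

**Lemma 2.3.** *Let $C,C'$ be closed convex sets containing $0$, with $C\cap RB\subset C'+\gamma B$ and $C'\cap RB\subset C+\gamma B$. Then $\|P_Cx-P_{C'}x\|^2\le2R\gamma$ for $x\in RB$.*

*Proof.* Put $p=P_Cx$ and $p'=P_{C'}x$. The vectors $p,p',x-p,x-p'$ have norm at most $R$. The variational inequalities for the projections give $\langle x-p,p'-p\rangle\le R\gamma$ and $\langle x-p',p-p'\rangle\le R\gamma$. Add them. □

The next lemma makes all admissible sequences follow a given chain of projections.

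**Lemma 2.4.** *Fix $0\le\beta<1$, $\Lambda\ge1$ and a nonempty closed convex set $F$. Let*

$$C_0=F+2B\ \supset\ C_1=F+B\ \supset\ C_2\supset\cdots$$

*be closed convex sets with intersection $F$. Let $\varepsilon_0=\frac14$, and let $\varepsilon_i\in(0,\frac14]$ tend to $0$. There is a convex function $f:H\to[0,\infty)$, with $\frac12$-Lipschitz gradient and zero set $F$, such that every $(\beta,\Lambda)$-admissible sequence has the following properties.*

*(i) It converges weakly to a point of $F$, and $\ell=\lim d_F(x_n)$ exists.*

*(ii) If $x_0\in C_j$, there is a bounded sequence $p_i\in C_i$ $(i\ge j)$ with $p_j=x_0$ and*

$$\|p_i-P_{C_i}p_{i-1}\|\le2\varepsilon_{i-1}\quad(i>j),\qquad d_F(p_i)\to\ell.$$

*If $x_0\notin C_0$, such a sequence exists with $j=0$ and some $p_0\in C_0\setminus C_1$.*

*The same holds for the solution of $\dot x=-\nabla f(x)$, $x(0)=x_0$.*

*Proof.* **Step 1. The function.** Put $M=2\Lambda/(1-\beta)$ and $\kappa=64M+17$. Choose weights $\omega_i>0$ $(i\ge1)$ decreasing so quickly that

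$$L:=\sum_i\omega_i\le\frac{1-\beta}{12M^3},\qquad\sum_{l>i}\omega_l\le\omega_i^2,$$

$$2\kappa\omega_i^{1/2}\le\varepsilon_{i-1}^2,\qquad10\exp\big(-\omega_i^{-1/2}/5\big)+5\kappa\omega_i\le\varepsilon_i^2.\tag{5}$$

Let $\varphi(t)=\int_0^t\min(s,2)\,ds$ and define

$$f=\sum_{i\ge1}\omega_i\,\varphi\circ d_{C_i}.$$

This function is convex and vanishes exactly on $F$. Its gradient is $A=\sum\omega_iA_i$, where $A_i=P_{2B}\circ(I-P_{C_i})$. Thus $A$ is $L$-Lipschitz and bounded by $2L$. The Baillon–Haddad theorem and the Cauchy–Schwarz inequality give

$$\langle Ax-Az,x-z\rangle\ge\sum_i\omega_i\|A_ix-A_iz\|^2\ge L^{-1}\|Ax-Az\|^2.\tag{6}$$

**Step 2. An energy inequality.** Write $v_n=x_n-x_{n-1}$ and $g_n=Ay_n$. We use a change of variable familiar from the heavy ball method (cf. [14]). Put

$$c_n=\sum_{l\ge n}\beta_n\cdots\beta_l,\qquad u_n=x_n+c_nv_n,\qquad\lambda_n=(1+c_{n+1})\mu_n.$$

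Then $u_0=x_0$ and $c_n=\beta_n(1+c_{n+1})\le\beta/(1-\beta)$. From (3),

$$u_{n+1}=u_n-\lambda_ng_n,\qquad\mu_n\le\lambda_n\le M/2,\qquad\|v_{n+1}\|^2\le\beta\|v_n\|^2+M\lambda_n\|g_n\|^2.$$

The vector $\xi_n=y_n-u_n$ satisfies $\|\xi_n\|\le M(\|v_n\|+\|g_n\|)$. Both $\|v_n\|$ and $\|u_{n+1}-u_n\|$ are at most $LM\le\frac14$.

Fix $z\in H$ and $i\ge1$, and put $\Gamma=g_n-Az$. By (6),

$$2\langle\Gamma,y_n-z\rangle\ge L^{-1}\|\Gamma\|^2+\tfrac12\omega_i\|A_iu_n-A_iz\|^2-L\|\xi_n\|^2.$$

Also $2\langle\Gamma,\xi_n\rangle\le(2L)^{-1}\|\Gamma\|^2+2L\|\xi_n\|^2$. Hence

$$\|u_n-z-\lambda_n\Gamma\|^2\le\|u_n-z\|^2-\tfrac12\lambda_n\omega_i\|A_iu_n-A_iz\|^2+3L\lambda_n\|\xi_n\|^2-\lambda_n\big(\tfrac1{2L}-M\big)\|\Gamma\|^2.$$

The bound on $L$ gives $3L\lambda_n\|\xi_n\|^2\le\frac{1-\beta}2\|v_n\|^2+M\lambda_n\|g_n\|^2$ and $\frac1{2L}\ge5M$. Add the estimate for $\|v_{n+1}\|^2$ and use $\|g_n\|^2\le2\|\Gamma\|^2+2\|Az\|^2$. The result is

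$$\begin{aligned}\|u_{n+1}-z+\lambda_nAz\|^2+\|v_{n+1}\|^2\le{}&\|u_n-z\|^2+\tfrac{1+\beta}2\|v_n\|^2\\&-\tfrac12\lambda_n\omega_i\|A_iu_n-A_iz\|^2+4M\lambda_n\|Az\|^2.\end{aligned}\tag{7}$$

For $z\in F$, this shows that $\|u_n-z\|^2+\|v_n\|^2$ is nonincreasing, that $v_n\to0$, and that

$$\sum\lambda_n\|A_1u_n\|^2<\infty.\tag{8}$$

Therefore $u_n-x_n\to0$, and the limits of $\|x_n-z\|$ $(z\in F)$ and of $d_F(x_n)$ exist.

**Step 3. One phase.** Fix $i\ge1$ and write $\omega=\omega_i$. For $z\in C_{i-1}$ we have $A_lz=0$ for $l<i$, and $A_iz=z-P_{C_i}z$. Thus

$$\|Az-\omega(z-P_{C_i}z)\|\le2\omega^2,\qquad\|Az\|\le4\omega.\tag{9}$$

Put $z'=z-\lambda_n\omega(z-P_{C_i}z)$. If $\|u_n-z\|^2+\|v_n\|^2\le10$, the left side of (7) is at most $16$. Replacing $z-\lambda_nAz$ by $z'$ then increases it by at most $17\lambda_n\omega^2$. So in this case

$$\|u_{n+1}-z'\|^2+\|v_{n+1}\|^2\le\|u_n-z\|^2+\tfrac{1+\beta}2\|v_n\|^2-\tfrac12\lambda_n\omega\|A_iu_n-A_iz\|^2+\kappa\lambda_n\omega^2.\tag{10}$$

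Call a time $n$ *$i$-good* if $d_{C_i}(u_n)^2+\|v_n\|^2\le\varepsilon_i^2$. Let $m$ be $(i-1)$-good, and let $m'>m$ be the first time with $\sum_{m\le n<m'}\lambda_n\ge\omega^{-3/2}$. This sum is at most $2\omega^{-3/2}$. Define

$$w_m=P_{C_{i-1}}u_m,\qquad w_{n+1}=w_n-\lambda_n\omega(w_n-P_{C_i}w_n).$$

These points lie on the segment $[w_m,P_{C_i}w_m]\subset C_{i-1}$ and have the same projection onto $C_i$. Induction with (10), taking $z=w_n$, and (5) give

$$\|u_n-w_n\|^2+\|v_n\|^2\le\varepsilon_{i-1}^2+2\kappa\omega^{1/2}\le4\varepsilon_{i-1}^2,\qquad m\le n\le m'.\tag{11}$$

In particular,

$$\|P_{C_i}u_{m'}-P_{C_i}P_{C_{i-1}}u_m\|\le2\varepsilon_{i-1}.\tag{12}$$

In this range of $n$ we have $d_{C_i}(u_n)\le3$. Hence $\|A_iu_n\|\ge\frac23d_{C_i}(u_n)$, and $E_n:=d_{C_i}(u_n)^2+\|v_n\|^2\le10$. Now (10) with $z=z'=P_{C_i}u_n$ yields

$$E_{n+1}\le(1-\lambda_n\omega/5)E_n+\kappa\lambda_n\omega^2.$$

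Thus $E_{m'}\le10\exp(-\omega^{-1/2}/5)+5\kappa\omega\le\varepsilon_i^2$, so $m'$ is $i$-good.

**Step 4. Joining the phases.** If $x_0\in C_j$, then time $0$ is $j$-good. Suppose $x_0\notin C_0$. Since $\|A_1u\|\ge1$ outside $C_0$, (8) shows that $u_n$ enters $C_0$. By the bounds on $\|v_n\|$ and $\|u_{n+1}-u_n\|$, the first entrance time is $0$-good and the entrance point is outside $C_1$.

In either case, Step 3 produces strictly increasing $i$-good times $n_i$. By (12), the points $p_i=P_{C_i}u_{n_i}$ satisfy (ii). By (11), $d_{C_i}(u_n)\to0$ for every fixed $i$. All weak cluster points therefore lie in $F$, and Opial's lemma proves (i).

For the flow, take $u=x$ and $v=0$. Suppose that $z(t)\in C_{i-1}$ solves $\dot z=-\omega(z-P_{C_i}z)$ and that $\|x-z\|\le4$. Then (6) and (9) give

$$\tfrac d{dt}\|x-z\|^2\le-2\omega\|A_ix-A_iz\|^2+16\omega^2,$$

which is the differential form of (10). For $z\in F$, (6) gives $\frac d{dt}\|x-z\|^2\le-2\omega_1\|A_1x\|^2$, which replaces the end of Step 2. Steps 3 and 4 now apply with elapsed time in place of $\sum\lambda_n$. □

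## 3. Main Results

**Theorem 3.1.** *Let $F$ be a thin subset of a real Hilbert space $H$, and let $0\le\beta<1$ and $\Lambda\ge1$. There is a convex function $f:H\to\mathbb R$, with $\frac12$-Lipschitz gradient and $\operatorname{argmin}f=F$, that has the following property. For every $x_0\in H\setminus F$, every $(\beta,\Lambda)$-admissible sequence starting at $x_0$ converges weakly to a point of $F$ and satisfies*

$$\lim_{n\to\infty}d_F(x_n)>0.$$

*In particular, it has no norm convergent subsequence. The same holds for every trajectory of $\dot x=-\nabla f(x)$ that starts outside $F$.*

*Proof.* Translate so that $0\in F$. The proof has four steps.

**Step 1. A chain of convex sets.** For $k\ge1$ put $\eta_k=100^{-k}$. Choose an integer $N_k\ge k\pi^2/(4\eta_k)$, and then $\delta_k>0$ such that

$$(1+2k)\delta_k\le\eta_k,\qquad(N_k+1)\big(2k^3\delta_k/\eta_k\big)^{1/2}\le\eta_k.\tag{13}$$

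Take $e_k,r_k,V_k,\Pi_k$ from Lemma 2.2, and define

$$\rho_k(x)=\inf_{p\in F}\|\Pi_k(x-p)\|.$$

This function is convex and $1$-Lipschitz, depends only on $\Pi_kx$, and is at most $d_F$. Since $0\in F$, the infimum may be restricted to points $p$ with $\|\Pi_kp\|\le2\|x\|$. Using (4), $V_k\subset V_{k+1}$ and $e_k\in V_{k+1}$, we obtain

$$d_F(x)\le\rho_k(x)+\|x-\Pi_kx\|+\delta_k(1+2\|x\|),\tag{14}$$

$$\rho_{k+1}(x)\ge\langle x,e_k\rangle-\delta_k(1+2\|x\|).\tag{15}$$

For $0\le j\le N_k$, define the convex function

$$g_{k,j}(x)=\rho_k(x)\sin\frac{j\pi}{2N_k}-\langle x,e_k+r_k\rangle\cos\frac{j\pi}{2N_k}.$$

It satisfies $|g_{k,j}(x)-g_{k,j}(y)|\le2\|\Pi_{k+1}(x-y)\|$, and $g_{k,j}\le\delta_k\le\eta_k$ on $F$. Therefore

$$g_{k,j}\le\eta_k+2\rho_{k+1}.\tag{16}$$

Starting from $K_0=H$, put

$$K_{k,j}=\{x\in K_{k-1}:g_{k,l}(x)\le3\eta_k\text{ for }0\le l\le j\},\qquad K_k=K_{k,N_k},$$

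$$Q_k=P_{K_{k,N_k}}\circ\cdots\circ P_{K_{k,0}}.$$

All these sets contain $F$, and membership in $K_{k-1}$ depends only on $\Pi_kx$. On $K_k$ we have $\rho_k\le3\eta_k$. Since $\Pi_kx\to x$, (14) gives $\bigcap_kK_k=F$.

We claim that

$$z\in K_{k-1}\setminus K_k\quad\Longrightarrow\quad d_F(z)\ge\eta_k\ \text{ and }\ \rho_{k+1}(Q_kz)\ge\eta_k.\tag{17}$$

The first inequality follows from (16). For the second, let $P_{K_{k,j}}$ be the last projection that moves the point in the computation of $Q_kz$. Its input satisfies all the earlier constraints. Its output $Q_kz$ must therefore satisfy $g_{k,j}(Q_kz)=3\eta_k$, since otherwise it could be moved towards the input inside $K_{k,j}$. Apply (16) again.

**Step 2. The distance is passed from one stage to the next.** We show that

$$z\in K_{k-1},\ \|z\|\le k\quad\Longrightarrow\quad\rho_{k+1}(Q_kz)\ge\rho_k(z)-22\eta_k.\tag{18}$$

Define $g^0_{k,j}$, $K^0_{k,j}$ and $Q^0_k$ by replacing $r_k$ with $0$, leaving $K_{k-1}$ unchanged. The convex functions $g_{k,j}$ and $g^0_{k,j}$ vanish at $0$ and differ by at most $k\delta_k$ on $kB$. So if $x\in kB$ belongs to one of the sets $K_{k,j}$ and $K^0_{k,j}$, then $3\eta_k(3\eta_k+k\delta_k)^{-1}x$ belongs to the other. Lemma 2.3 applies with $R=k$ and $\gamma=k^2\delta_k/\eta_k$. All the projections are nonexpansive and preserve $kB$, so (13) gives

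$$\|Q_kz-Q^0_kz\|\le\eta_k.\tag{19}$$

We now compute $Q_k^0z$. We may assume $\rho_k(z)>0$. Let $q$ be the point of $\overline{\Pi_kF}$ nearest to $\Pi_kz$, and write $\Pi_kz=q+\rho_k(z)\nu$. The vectors $\nu,e_k$ are orthonormal. Put

$$a(x)=\langle x-q,\nu\rangle,\qquad s(x)=\langle x,e_k\rangle.$$

Then $a\le\rho_k$ on $H$. Consider the strip

$$\Sigma=\{x\in z+\operatorname{span}\{\nu,e_k\}:0\le a(x)\le\rho_k(z)\}.$$

For $x\in\Sigma$, the point $\Pi_kx$ lies on the segment $[q,\Pi_kz]$. Hence $\rho_k=a$ on $\Sigma$, and $\Sigma\subset K_{k-1}$.

Write $N=N_k$, $\theta=\pi/(2N)$, $t=3\eta_k$ and $n_j=(\sin j\theta,-\cos j\theta)\in\mathbb R^2$. The set $K^0_{k,j}$ lies in the half-space

$$H_j=\{x:(a(x),s(x))\cdot n_j\le t\}.$$

Project $z$ successively onto $H_0,\dots,H_N$. The resulting points stay in $z+\operatorname{span}\{\nu,e_k\}$; let $\zeta_j=(a_j,s_j)$ be their coordinates. Then

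$$\zeta_0=\big(\rho_k(z),\max\{s(z),-t\}\big),\qquad\zeta_j=\zeta_{j-1}-\ell_jn_j,\qquad\ell_j=(\zeta_{j-1}\cdot n_j-t)_+.$$

Since $n_j\cdot n_l\ge0$, each step preserves the earlier inequalities. In particular $s_j\ge-t$. The numbers $a_j$ are nonincreasing. They stay nonnegative, because $\ell_j>0$ implies $a_j\sin j\theta=t+s_j\cos j\theta\ge0$. Thus the $j$-th point lies in $\Sigma$, and hence in $K^0_{k,j}$. It is therefore also the projection of the preceding point onto $K^0_{k,j}$, and the last point is $Q_k^0z$.

The norms $|\zeta_j|$ are nonincreasing and at most $k$. Moreover,

$$\ell_j\le|\zeta_{j-1}\cdot(n_j-n_{j-1})|\le\theta|\zeta_{j-1}|,\qquad|\zeta_{j-1}|^2-|\zeta_j|^2=2t\ell_j+\ell_j^2.$$

It follows that $|\zeta_{j-1}|-|\zeta_j|\le2t\theta+k\theta^2$. Summing over $j$ gives

$$|\zeta_N|\ge\rho_k(z)-\pi t-\eta_k.$$

Finally, $0\le a_N\le t$ and $s_N\ge-t$, so $|\zeta_N|\le s_N+3t$. Hence

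$$\langle Q^0_kz,e_k\rangle=s_N\ge\rho_k(z)-20\eta_k.$$

Together with (19), (15) and (13), this proves (18).

**Step 3. Approximate orbits stay away from $F$.** Let $m\ge1$, and let $z_k\in K_k$ $(k\ge m-1)$ be a bounded sequence such that

$$d_F(z_{m-1})\ge\eta_m,\qquad\|z_k-Q_kz_{k-1}\|\le\eta_k/10\quad(k\ge m).\tag{20}$$

We show that $\liminf d_F(z_k)>0$.

Call an index $k\ge m$ *active* if $z_{k-1}\notin K_k$. For an active index, (17) gives $\rho_{k+1}(z_k)\ge0.9\eta_k$. For an inactive index, $Q_kz_{k-1}=z_{k-1}$, so $\|z_k-z_{k-1}\|\le\eta_k/10$.

Suppose that infinitely many indices are active, and choose an active $k\ge\sup_l\|z_l\|$. By (18) and (20), $\rho_{l+1}(z_l)\ge\rho_l(z_{l-1})-23\eta_l$ for all $l>k$. Consequently

$$d_F(z_l)\ge\rho_{l+1}(z_l)\ge0.9\eta_k-\tfrac{23}{99}\eta_k>\tfrac12\eta_k,\qquad l\ge k.$$

If there is a last active index $k$, then $d_F(z_l)\ge0.9\eta_k-\frac1{10}\sum_{i>k}\eta_i>\frac12\eta_k$ for $l\ge k$. If no index is active, then $d_F(z_l)\ge\eta_m-\frac1{10}\sum_{i\ge m}\eta_i>\frac12\eta_m$ for all $l$.

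**Step 4. Conclusion.** Put $C_0=F+2B$ and $C_1=F+B$. Let $C_2,C_3,\dots$ be the sets $K_{k,j}\cap C_1$ in lexicographic order. Let $i(k)$ be the position of $K_k\cap C_1$ in this list, with $i(0)=1$. Since $P_{K_{k,j}}$ does not increase $d_F$, it coincides on $C_1$ with the projection onto $K_{k,j}\cap C_1$.

Take $\varepsilon_0=\frac14$ and

$$\varepsilon_{i-1}=\frac{\eta_k}{20(N_k+1)}\qquad\text{for }i(k-1)<i\le i(k).$$

Let $f$ be given by Lemma 2.4. Consider an admissible sequence, or a trajectory, starting at $x_0\notin F$.

If $x_0\in C_1$, let $m$ be the first index with $x_0\notin K_m$, and apply Lemma 2.4(ii) with $j=i(m-1)$. Then $p_{i(m-1)}=x_0$, and $d_F(x_0)\ge\eta_m$ by (17).

If $x_0\notin C_1$, put $m=1$ and apply Lemma 2.4(ii) with $j=0$. Since $p_0\notin C_1$, we have $d_F(P_{C_1}p_0)=1$. Hence $d_F(p_1)\ge\frac12\ge\eta_1$.

In both cases, nonexpansiveness of the projections shows that $z_k=p_{i(k)}$ satisfies (20). Step 3 gives $\ell=\lim d_F(z_k)>0$, and Lemma 2.4(i) gives the weak convergence. □

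**Corollary 3.2.** *Let $F$ be thin and let $b\in(0,1)$. There is a firmly nonexpansive $G:H\to H$ with $Fix(G)=F$ such that, for every $x_0\notin F$, the inequality $\lim d_F(x_n)>0$ holds*

*(a) for the Mann iteration (1) with any coefficients $t_n\in[0,1]$, and*

*(b) for the inertial iteration (2) with $x_{-1}=x_0$ and any $\alpha_n\in[0,1]$.*

*Proof.* Take $f$ from Theorem 3.1 with $\beta=1-b$ and $\Lambda=1$. The mapping $\nabla f$ is firmly nonexpansive, hence so is $G=I-\nabla f$.

Recursion (2) is (3) with $\beta_n=(1-b)\alpha_n$, $\mu_n=1-b$ and $y_n=x_n+\alpha_n(x_n-x_{n-1})$. Recursion (1) is admissible when $\sum t_n=\infty$. If $\sum t_n<\infty$, use $\|\nabla f(x)\|\le\frac12d_F(x)$. It shows that the nonincreasing sequence $d_F(x_n)$ is bounded below by $d_F(x_0)\prod(1-t_n/2)>0$. □

Thinness is exactly the right hypothesis. Part (a) below is a short compactness argument, included to show this. For related positive results, based on relative interiors and on generating cones, see [1, 7].

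**Corollary 3.3.** *Let $F\subset H$ be nonempty, closed and convex. Consider Mann iterations (1) with $\sum t_n(1-t_n)=\infty$.*

*(a) If $F$ is not thin, they converge in norm to a point of $F$ from every starting point, for every weak relatively nonexpansive $G$ with $Fix(G)=F$.*

*(b) If $F$ is thin, there is a firmly nonexpansive $G$ with $Fix(G)=F$ for which they converge in norm from no starting point outside $F$.*

*Proof.* Part (b) follows from Theorem 3.1 with $G=I-\nabla f$. For (a), assume $0\in F$ and put $C=F\cap B$. Choose a finite-dimensional subspace $E$ with $\operatorname{span}F+E=H$. The set $W=C-C+(E\cap B)$ is closed, convex, symmetric and absorbing. By Baire's theorem it is a neighbourhood of $0$.

For $p\in F$,

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-t_n(1-t_n)\|x_n-Gx_n\|^2.$$

So along a subsequence, $x_n-Gx_n\to0$ and $x_n\rightharpoonup x$ for some $x$. The weakly continuous functions $p\mapsto\|x_n\|^2-2\langle x_n,p\rangle$ decrease on the weakly compact set $C$ to $\lim\|x_n\|^2-2\langle x,p\rangle$. By Dini's theorem, $\langle x_n-x,\cdot\rangle\to0$ uniformly on $C$. Along the subsequence, this convergence is also uniform on $E\cap B$, and hence on $W$. The subsequence therefore converges in norm, and $x\in F$. Since $\|x_n-x\|$ is nonincreasing, $x_n\to x$. □

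In Theorem 3.1 the surviving error may be a small part of the initial error. If the function is allowed to be infinite off a dense set, almost all of the error can survive. Recall from [8] that a lower semicontinuous convex $f:H\to(-\infty,+\infty]$ with dense domain generates a semigroup $S(t)$ of nonexpansive mappings of $H$ through $\dot x\in-\partial f(x)$. If $f$ has a minimizer, every orbit converges weakly to a minimizer [9].

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there is a lower semicontinuous convex function $f:\ell^2\to[0,+\infty]$, with dense domain and unique minimizer $0$, such that for all $x\in\ell^2$,*

$$S(t)x\rightharpoonup0\quad(t\to\infty),\qquad\|S(t)x\|\ge(1-\varepsilon)\|x\|\quad(t\ge0).$$

*Proof.* **Step 1. A chain of cones.** Write $x=(x^1,x^2,\dots)$. For $m\ge0$, define closed convex cones as follows.

- In $Y_m$, the coordinate $x^j$ is arbitrary for $j\le m$, zero for even $j>2m$, and nonnegative otherwise.
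- In $Y_{-m}$, the coordinate $x^j$ is nonnegative for odd $j>2m$, and zero otherwise.

The two definitions agree for $m=0$. The cones increase with the index, their union is dense, and their intersection is $\{0\}$.

Consecutive cones differ in only one coordinate plane. For $m\ge1$, the passage from $Y_m$ to $Y_{m-1}$ replaces the half-plane $\{x^{2m}\ge0\}$ in the coordinates $(x^m,x^{2m})$ by its edge $\{x^m\ge0,\ x^{2m}=0\}$. For $m\ge0$, the passage from $Y_{-m}$ to $Y_{-m-1}$ replaces a quadrant in the coordinates $(x^{2m+1},x^{2m+3})$ by one of its edges.

Close each of these sectors in $N$ equal angular steps, where $N$ depends on the sector. The squares of the $N$ angles add up to at most $\pi^2/N$. Put $\sigma=\varepsilon/13$. Taking the numbers $N$ large enough, we obtain decreasing closed convex cones $C_i$ $(i\in\mathbb Z)$ and angles $\theta_i\in(0,1)$ with $\sum\theta_i^2\le\sigma$. The cones have dense union and intersection $\{0\}$, and we index them so that $C_0=Y_0$.

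Write $d_i=d_{C_i}$ and $P_i=P_{C_i}$. Every $z\in C_{i-1}$ satisfies $d_i(z)\le\theta_i\|z\|$, so

$$d_i(x)\le d_{i-1}(x)+\theta_i\|x\|.\tag{21}$$

Since the $C_i$ are nested cones, we also have

$$d_i(P_lx)\le d_i(x)\ \text{ for all }l,\qquad\langle x,x-P_ix\rangle=d_i(x)^2.\tag{22}$$

**Step 2. The function.** Define $\omega_i$ for $i\in\mathbb Z$ by $\omega_0=1$ and $\omega_i=\theta_i^4\omega_{i-1}$. Put

$$f=\frac12\sum_{i\in\mathbb Z}\omega_id_i^2,\qquad f_j=\frac12\sum_{i>j}\omega_id_i^2.$$

The function $f$ is convex and lower semicontinuous, and it vanishes only at $0$. Each $f_j$ is finite with Lipschitz gradient, and $f\ge f_j$ with equality on $C_j$. In particular, $f$ has dense domain.

Let $x(0)\in C_j$, and let $x(t)$ solve $\dot x=-\nabla f_j(x)=\sum_{l>j}\omega_l(P_lx-x)$. By convexity of $d_i$, for almost every $t$,

$$\tfrac d{dt}d_i(x)\le\sum_{l>j}\omega_l\big(d_i(P_lx)-d_i(x)\big).$$

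By (22), the right side is at most $0$ for $i=j$, and at most $-\omega_id_i(x)$ for $i>j$. Thus $x(t)$ stays in $C_j$, where $\nabla f_j(x)\in\partial f(x)$. Hence $x(t)=S(t)x(0)$.

**Step 3. The loss of norm.** By homogeneity, assume $\|x(0)\|=1$. By (22),

$$\tfrac d{dt}\|x\|^2=-2\sum_{i>j}\omega_id_i(x)^2.$$

Fix $i>j$ and put $\tau_i=\theta_i^2/\omega_i$, so that $\omega_{i-1}\tau_i=\theta_i^{-2}$. At time $\tau_i$ we have $d_{i-1}\le\exp(-\theta_i^{-2})\le\theta_i$, and therefore $d_i\le2\theta_i$ by (21). Before that time $d_i\le1$. After it, $d_i$ decays at exponential rate at least $\omega_i$. Consequently

$$\int_0^\infty\omega_id_i(x(t))^2\,dt\le\omega_i\tau_i+2\theta_i^2=3\theta_i^2.$$

Summing over $i$ gives $\|x(t)\|^2\ge1-6\sigma$, so $\|x(t)\|\ge1-\varepsilon$. The estimate extends from $\bigcup C_j$ to $\ell^2$ because $S(t)$ is nonexpansive. Weak convergence follows from [9]. □

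The last theorem determines when Mann iterations with a constant coefficient can fail uniformly. Write $G_\lambda=(1-\lambda)I+\lambda G$.

**Theorem 3.5.** *(a) For every $\varepsilon\in(0,1)$ there is a nonexpansive $G:\ell^2\to\ell^2$ with $Fix(G)=\{0\}$ such that*

$$\|G_\lambda^nx\|\ge(2\lambda-1-\varepsilon)\|x\|\qquad\text{for all }\lambda\in(\tfrac12,1),\ x\in\ell^2,\ n\ge0.$$

*(b) Let $0<\lambda\le\frac12$, and let $G:H\to H$ be nonexpansive with $\emptyset\ne F=Fix(G)\ne H$. Then for every $r>0$,*

$$\inf_{d_F(x)=r}\ \lim_{n\to\infty}d_F(G_\lambda^nx)=0.$$

*Proof.* (a) Keep the notation of the preceding proof, and work in the closed span of the odd coordinates. This is a copy of $\ell^2$ with positive cone $C_0$. We have $L:=\sum_{i\ge1}\omega_i\le\sigma$. Define

$$R=(1-L)I+\sum_{i\ge1}\omega_iP_i,\qquad Gx=R(|x|),$$

where $|x|$ is the coordinatewise absolute value. The mapping $G$ is nonexpansive and takes values in $C_0$. By (22), its only fixed point is $0$.

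First let $x_0\in C_0$ have norm one, and put $x_n=G_\lambda^nx_0$. These points stay in $C_0\cap B$. Convexity and (22) give, for $i\ge1$,

$$d_i(x_{n+1})\le(1-\lambda\omega_i)d_i(x_n),\qquad\|x_n\|^2-\|x_{n+1}\|^2\le2\sum_{l\ge1}\lambda\omega_ld_l(x_n)^2.$$

As before, $d_i(x_n)\le2\theta_i$ at $n=\lceil\tau_i/\lambda\rceil$. Splitting the sum there, we get

$$\sum_n\lambda\omega_id_i(x_n)^2\le\theta_i^2+\omega_i+4\theta_i^2\le6\theta_i^2.$$

By homogeneity, $\|G_\lambda^nx\|\ge(1-12\sigma)\|x\|$ for all $x\in C_0$.

We may assume $2\lambda-1>\varepsilon$. For arbitrary $x$ we have, coordinatewise,

$$G_\lambda x\ge-(1-\lambda)|x|+\lambda(1-L)|x|\ge(2\lambda-1-\sigma)|x|.$$

So $G_\lambda x\in C_0$, and all iterates have norm at least $(1-12\sigma)(2\lambda-1-\sigma)\|x\|\ge(2\lambda-1-\varepsilon)\|x\|$.

(b) Take any $y\notin F$, and first let $\lambda<\frac12$. By the contraction principle, $G_\lambda$ is a homeomorphism of $H$. It satisfies

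$$d_F(x)^2\ge d_F(G_\lambda x)^2+\|x-G_\lambda x\|^2.$$

Put $y_n=G_\lambda^{-n}y$. Nonexpansiveness gives $\|y_n-y_{n-1}\|\ge\lambda\|y-Gy\|$. Hence

$$d_F(y_n)^2\ge n\lambda^2\|y-Gy\|^2.$$

Choose $n$ so that the right side exceeds $r^2$. The path $G_\lambda^{-n}([P_Fy,y])$ joins $P_Fy$ to $y_n$, so it contains a point $x$ with $d_F(x)=r$. For this point, $d_F(G_\lambda^nx)\le d_F(y)$.

For $\lambda=\frac12$, apply this argument to $\lambda'\in[\frac14,\frac12)$, with one $n$ that works for all such $\lambda'$. The resulting points $x=x(\lambda')$ satisfy

$$\|G_{1/2}^nx-G_{\lambda'}^nx\|\le2nr(\tfrac12-\lambda'),$$

and the right side tends to $0$ as $\lambda'\to\frac12$.

The distance to $F$ is nonincreasing along orbits. In both cases the infimum is therefore at most $d_F(y)$, which can be made arbitrarily small. □

## 4. An Example and Discussion

No subset of a finite-dimensional space is thin, so we illustrate the construction by an exact calculation instead of a numerical experiment.

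**Example 4.1.** Let $H=\ell^2$ and $F=\{0\}$. In the proof of Theorem 3.1 we can take the standard basis for $\{e_k\}$, and $r_k=0$. The cuts of stage $k$ are then

$$\Big(\sum_{l<k}(x^l)^2\Big)^{1/2}\sin\frac{j\pi}{2N_k}-x^k\cos\frac{j\pi}{2N_k}\le3\eta_k,\qquad0\le j\le N_k.$$

Follow the exact projections from the point $-e_m$. The first $m-1$ stages do not move it. Stage $m$ sends it straight towards the solution and stops at $-3\eta_me_m$. By (18), all later stages together reduce its norm by at most $22\sum_{k>m}\eta_k<\eta_m$. The error thus falls from $1$ to $3\eta_m$ and never falls below $2\eta_m$. A very large early reduction of the error is compatible with failure of strong convergence.

**Discussion:**

(a) The mapping in Corollary 3.2 is firmly nonexpansive, so it belongs to the class treated in [11, 21]. For this mapping, removing the projection from the algorithm of [11] destroys strong convergence from every start at rest outside the solution set, whatever the $\alpha_n\in[0,1]$.

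(b) The condition $x_{-1}=x_0$ cannot be omitted from Theorem 3.1 when $\beta>0$. With $y_n=x_n$, a suitable initial velocity puts $x_1$ in $F$, and the choice $\beta_n=0$ for $n\ge1$ keeps it there. Some restriction on the steps is also necessary, because $(I+\mu\nabla f)^{-1}x\to P_Fx$ as $\mu\to\infty$.

(c) The function in Theorem 3.1 depends on $\beta$ and $\Lambda$, and the Lipschitz constant of its gradient is small compared with $1/\Lambda$. The theorem does not cover momentum coefficients $\beta_n$ tending to $1$, as in FISTA.

(d) Our proofs use orthogonality. We do not know whether Theorem 3.1 has an analogue for every Bregman distance allowed in [11].
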